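# The Price of Stability in Double Cauchy Tests Based on Repeated Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The double Cauchy test of Zhao and Sun (2020) repeats sample splitting $m$ times so that its conclusion depends less on any one split. We study how far this can succeed. We work under the null hypothesis, in the large-sample Gaussian model for the scores, as the level $\alpha$ tends to zero.

First, for equal splits and $m\le\alpha^{-c}$ with $c<1$, two analyses of the same data disagree with probability at least of order $\alpha$. This holds in every dimension and for every selection and weighting rule.

Second, suppose that a bounded number of the $J$ variants are selected, that $\log J=o\{\log(1/\alpha)\}$, and that $m$ is at most polynomial in $1/\alpha$. We derive an asymptotic formula for the size that holds for all such rules. If the test keeps its level, the probability that a rejection recurs with new splits tends to zero. If this probability tends to one, the size is asymptotic to $\alpha/\rho$, where $\rho$ is the testing proportion.

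An example with $J\approx1/\alpha$ attains the constant in the first result and shows that the second needs a restriction on $J$.

*Keywords*: Cauchy combination; Lower bound; Reproducibility; Sample splitting; Type I error.

## 1 Introduction

Sample splitting allows variants and weights to be learned from one part of a genetic study and tested on the other. The resulting p-value depends on the random split, which Meinshausen et al. (2009) called a p-value lottery. As a remedy, Zhao and Sun (2020) proposed the double Cauchy statistic $T_{dc}$. It applies the combination method of Liu and Xie (2020) across several weighted score statistics, and then across $m$ splits. They observed that a larger $m$ improves stability but can inflate the size. They suggested keeping $m$ below $t_\alpha^{1/2}$, where $t_\alpha$ is the Cauchy critical value. This leaves open whether another $m$, or better selection and weights, can deliver both stability and the nominal level.

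Existing calibration theory does not answer this question. The bound $t_\alpha^{1/2}$ comes from a theorem of Liu and Xie (2020) for pairwise normal statistics whose correlation matrix has bounded eigenvalues. Learned weights generally destroy pairwise normality, and positively correlated exchangeable statistics have a diverging eigenvalue. For a fixed number of asymptotically independent p-values, Gui, Jiang and Wang (2025) showed that heavy-tailed combination tests behave like the Bonferroni test at small levels. Chakraborty et al. (2025) and Gui, Mao, Wang and Wang (2025) treated a fixed number of tail dependent p-values. Under arbitrary dependence, the closely related harmonic mean needs a correction of order $\log m$ (Vovk and Wang, 2020).

The closest work is that of Ota (2026), on equicorrelated normal statistics at a fixed level. There the Cauchy average converges to a function of the common factor as the number of statistics grows, which distorts the size. The full-sample score is the common factor in our setting, but our statistics depend on it through an arbitrary learning rule. Reproducibility across random splits was studied by Ritzwoller and Romano (2023) and Guo and Shah (2025), for other aggregation procedures. We follow them in comparing two independent analyses of the same data.

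In this paper, we prove limits on the stability of $T_{dc}$ at small levels in the large-sample Gaussian null model. In Section 2, we first give a lower bound on the number of splits that holds in every dimension. Its exponent is optimal when at least half of the sample is used for testing. We then consider rules that select a bounded number of $J=\alpha^{-o(1)}$ variants, with polynomially many splits. For these we determine the asymptotic size, and show that the nominal level and reproducible rejections exclude each other. In Section 3 we construct an example that marks the limits of both results. We conclude in Section 4, and give all proofs in the Supplementary Material.

## 2 Methods

### 2.1 Notations

Consider $J$ variants and $n$ individuals. Under the null hypothesis, with nuisance parameters treated as known, the individual score vectors are independent and identically distributed with mean zero and covariance $\Sigma=\Omega\Omega^T$. Each split assigns $n_1$ randomly chosen individuals to training and the other $n_2$ to testing, where $n_2/n\to\rho\in(0,1)$.

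Two independent testing samples share a limiting proportion $\rho^2$ of the individuals. By the central limit theorem, the standardized training and testing scores of any fixed number of splits converge jointly to $\Omega X_s$ and $\Omega Y_s$, where

$$
X_s=\sqrt{1-\rho}\,W+\sqrt\rho\,\xi_s,\qquad Y_s=\sqrt\rho\,W-\sqrt{1-\rho}\,\xi_s ,\tag{1}
$$

and $W,\xi_1,\xi_2,\ldots$ are independent standard normal vectors. Here $W$ represents the data and $\xi_s$ the $s$th split; see Rasines and Young (2023) for this Gaussian form of splitting. Within a split, $X_s$ and $Y_s$ are independent and standard normal. The matrix $\Omega$ may have more than $J$ columns, so $X_s$ can carry other training summaries as well.

**All theorems concern model (1).** Limits are taken as $\alpha\to0$ with $\rho$ fixed. The quantities $J$, $\Sigma$, $m$ and the rule defined next may change with $\alpha$.

### 2.2 The double Cauchy test and its stability

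A *rule* is a measurable map from the training vector $x$ to a set $\mathcal M(x)\subset\{1,\ldots,J\}$ and to positive semidefinite weight matrices $R_1(x),\ldots,R_g(x)$ supported on $\mathcal M(x)\times\mathcal M(x)$. The number $g$ is fixed. We require $A_\gamma(x)=\Omega^TR_\gamma(x)\Omega$ to be nonzero. The statistics of split $s$ are

$$
Q_{s\gamma}=Y_s^TA_\gamma(X_s)Y_s,\qquad \gamma=1,\ldots,g.
$$

Let $p_{s\gamma}$ be the weighted chi-square p-value of $Q_{s\gamma}$ given $X_s$. It is exactly uniform. Zhao and Sun (2020) use $g=5$. Four matrices are diagonal, with entries that are powers of the estimated effects $\hat\beta_j$. The fifth is $\hat\beta\hat\beta^T$, which gives the squared polygenic risk score statistic.

The two Cauchy combinations are

$$
T_{c,s}=\frac1g\sum_{\gamma=1}^g\cot(\pi p_{s\gamma}),\qquad T_{dc}=\frac1m\sum_{s=1}^mT_{c,s},
$$

and the test rejects when $T_{dc}>t_\alpha=\cot(\pi\alpha)$. A prime denotes a second analysis with the same $W$ and $m$ new splits. Define

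$$
\mathrm{size}=\mathrm{pr}(T_{dc}>t_\alpha),\qquad \mathrm{rep}=\mathrm{pr}(T_{dc}'>t_\alpha\mid T_{dc}>t_\alpha).
$$

A decision determined by the data has $\mathrm{rep}=1$. A value near zero means that the choice of splits decides the rejections.

### 2.3 A lower bound on the number of splits

Our first theorem places no restriction on the number of variants, their linkage disequilibrium, or the number selected.

**Theorem 1.** *Let $\sigma=\max(\rho,1-\rho)$, fix $0<c<(1-\sigma)/\sigma$, and let $m\le\alpha^{-c}$. For every rule,*

$$
\mathrm{pr}(T_{dc}>t_\alpha\ge T'_{dc})\ \ge\ \{1/(2g)-o(1)\}\,\alpha .
$$

*If the number of selected variants is bounded, then $1/(2g)$ can be replaced by $1/2$, still for arbitrary $J$.*

For equal splits, therefore, the probability of disagreement cannot be $o(\alpha)$ unless $m\ge\alpha^{-1+o(1)}$. If $g=1$ or the selected set is bounded, a test that keeps its level has $\mathrm{rep}\le1/2+o(1)$ throughout the range of the theorem. Theorem 3 shows that the exponent is optimal for $\rho\ge1/2$, and Theorem 4 shows that the constant $1/2$ is optimal for equal splits.

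The proof rests on a feature of the statistics that was designed to prevent cancellation of signals: they are even in the testing scores. Reversing those scores leaves the p-values of the split unchanged. For equal splits, however, it replaces $W$ by an independent vector. With too few splits, these two data sets are rarely both exceptional.

### 2.4 Asymptotic size of $T_{dc}$

We next ask what happens to the size when $m$ is allowed to be large enough for stability.

**Assumption 1.** $|\mathcal M(x)|\le d$ for all $x$, where $d$ is fixed.

**Assumption 2.** $\log J=o\{\log(1/\alpha)\}$.

**Assumption 3.** $m\le\alpha^{-M}$ for some fixed $M$.

Assumptions 1 and 2 hold for every rule when $J$ is fixed. We assume nothing about smoothness of the rule or about the eigenvalues of $\Sigma$.

Let $t=\pi t_\alpha\sim1/\alpha$ and define

$$
v_{s\gamma}=\frac1{mgt\,p_{s\gamma}},\qquad z_s=\sum_\gamma v_{s\gamma},\qquad H=\sum_s z_s .
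$$

Since $\pi\cot(\pi p)\le1/p$, rejection implies $H>1$. On this event we define the *fragility*

$$
F=\sum_{s=1}^m\{1-(H-z_s)\}_+ .
$$

It adds up the shortfalls below the threshold that arise when one split is deleted. We show in (S4) that $0\le F\le1$. The fragility is zero when $H$ remains at least one after deleting any one split, and it is one when a single split supplies all of $H$.

**Theorem 2.** *Under Assumptions 1–3, for every rule,*

$$
\frac{\mathrm{size}}{\alpha}=\frac{1}{\rho+(1-\rho)\,E(F\mid T_{dc}>t_\alpha)}+o(1).
$$

Selection, weights, linkage disequilibrium and $m$ thus affect the size only through the mean fragility. The ratio lies between $1$ and $1/\rho$ asymptotically, and it equals $1$ only when rejections are as fragile as possible. The next theorem expresses this in terms of reproducibility.

**Theorem 3.** *Under Assumptions 1–3, the following hold for every rule.*

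*(a) If $\mathrm{rep}\to1$, then $\mathrm{size}/\alpha\to1/\rho$.*

*(b) If $\mathrm{size}\le\{1+o(1)\}\alpha$, then $\mathrm{rep}\to0$.*

*(c) If $m\le\alpha^{-c}$ for a fixed $c<(1-\rho)/\rho$, then $\mathrm{size}/\alpha\to1$ and $\mathrm{rep}\to0$. If $m\ge\alpha^{-c}$ for a fixed $c>(1-\rho)/\rho$, then $\mathrm{size}/\alpha\to1/\rho$ and $\mathrm{rep}\to1$.*

Under these assumptions, a stable test with equal splits has twice its nominal size. Multiplying the reported p-value by $1/\rho$ restores asymptotic validity for all rules and all $m$ covered by Theorem 2. By part (c), no smaller constant does so.

## 3 An example with many variants

Marginal screening of sufficiently many variants can make exactly half of the rejections reproducible, at no cost in size.

**Theorem 4.** *Let $\rho=1/2$, $g=1$, $\Omega=I$ and $J=\lceil1/\alpha\rceil$. In each split, select the variant with the largest $|X_{sj}|$ and test it by $Y_{sj}^2$. If $m=\lfloor\alpha^{-c}\rfloor$ for a fixed $0<c<1$, then*

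$$
\mathrm{size}/\alpha\to1,\qquad \mathrm{rep}\to1/2 .
$$

The proof identifies the two halves. When the training and testing scores of the selected variant agree in sign, rejection is determined by $\max_j|W_j|$. When their signs are opposite, it is caused by one extreme split. The example attains the bound $\alpha/2$ of Theorem 1. It also shows that Theorem 3(b) fails if $o$ is replaced by $O$ in Assumption 2.

## 4 Discussion

Under Assumptions 1–3, the exponent $1/2$ in the guideline $m\le t_\alpha^{1/2}$ should be replaced by $n_1/n_2$. The guideline is cautious for equal splits, and asymptotically too generous when less than a third of the sample is used for training. No choice of exponent gives both the nominal level and stability. Within this range, a stable and valid analysis needs a different calibration, such as the factor $1/\rho$.

Our results have three limitations.

- The sample size tends to infinity before the level tends to zero, and convergence in $\log(1/\alpha)$ may be slow. We do not claim to explain the particular empirical sizes reported by Zhao and Sun (2020).
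- We study the null hypothesis only. A sufficiently strong signal can give reproducible rejections with few splits.
- For general rules outside Assumptions 1 and 2 we prove only Theorem 1. We do not know whether $\mathrm{rep}\to1$ always forces inflation there.

---

# Supplementary Material

Write $L=\log t$. Constants $C$ depend only on the fixed parameters $\rho,g,d,M,c$. We rescale each $A_\gamma(x)$ to have largest eigenvalue one, which does not change the p-values. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

We use three published inequalities.

- **Nelson (1973).** If $W,W^*$ are jointly normal standard vectors with cross-covariance $rI$, then $\mathrm{pr}(W\in B,W^*\in B)\le\mathrm{pr}(W\in B)^{2/(1+|r|)}$ for every Borel set $B$.
- **Royen (2014).** Two origin-symmetric convex sets are nonnegatively correlated under a centred Gaussian law.
- **Anderson (1955).** Adding an independent vector to a centred Gaussian vector cannot increase its probability of lying in an origin-symmetric convex set.

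## S1 Proof of Theorem 1

Let $U_s=|T_{c,s}|/(mt_\alpha)$ and $\mu(W)=mE\{\min(U_1,1)\mid W\}$. Since $\mathrm{pr}(|T_{c,1}|>x)\le 2g/(\pi x)$, we have $E\mu(W)\le CL\alpha$. Hence the set $B=\{\mu>L^{-2}\}$ has probability at most $CL^3\alpha$. For $W\notin B$, Markov's inequality applied to $\sum_s\min(U_s,1)$ gives

$$
\mathrm{pr}\Big(\sum_sU_s>1/L\ \Big|\ W\Big)\le1/L .
$$

Put $x_0=(1+1/L)mt_\alpha$ and $\mathcal A_s=\{T_{c,s}>x_0\}$. The events $\mathcal A_s\cap\{\sum_{s'\ne s}U_{s'}\le1/L\}$ are disjoint, and each implies rejection. All splits are independent given $W$, so

$$
\mathrm{pr}(T_{dc}>t_\alpha\ge T_{dc}')\ge(1-1/L)^2\,m\,\mathrm{pr}(\mathcal A_1,\ W\notin B).
$$

The map $(X_1,Y_1)\mapsto(X_1,-Y_1)$ preserves the joint law and the event $\mathcal A_1$. It sends $W=\sqrt{1-\rho}X_1+\sqrt\rho Y_1$ to $W^*=\sqrt{1-\rho}X_1-\sqrt\rho Y_1$, whose cross-covariance with $W$ is $(1-2\rho)I$. By Nelson's inequality,

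$$
2\,\mathrm{pr}(\mathcal A_1,W\notin B)\ge\mathrm{pr}(\mathcal A_1)-\mathrm{pr}(W\in B,W^*\in B)\ge\mathrm{pr}(\mathcal A_1)-(CL^3\alpha)^{1/\sigma}.
$$

The last term is $o(\alpha/m)$ because $c<1/\sigma-1$. It remains to bound $m\,\mathrm{pr}(\mathcal A_1)$ from below.

The event $\mathcal A_1$ occurs if $\cot(\pi p_{11})>(1+1/L)gx_0$ and no other $\cot(\pi p_{1\gamma})$ is below $-x_0/L$. Given $X_1$, the complement of the first event is a symmetric convex set in $Y_1$. So is each event $\{\cot(\pi p_{1\gamma})<-x_0/L\}$, which has probability $o(1)$. Royen's inequality gives $m\,\mathrm{pr}(\mathcal A_1)\ge\{1-o(1)\}\alpha/g$, proving the first claim.

Now suppose that at most $d$ variants are selected. Given $X_1$, the statistic $T_{c,1}$ has the law produced by a constant rule on at most $d$ variants. Apply Theorem 2, whose proof does not use Theorem 1, with one split and critical value $x_0$. In that case $F=1$. The conclusion is uniform over rules, because the theorem holds along every sequence of rules. Thus $m\,\mathrm{pr}(\mathcal A_1)\sim\alpha$. ∎

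## S2 Preliminaries for Theorem 2

**Lemma 1.** *Let $A$ be positive semidefinite, with largest eigenvalue one and rank $r\le d$, and let $P$ project onto its range. For standard normal $Y$, put $Q=Y^TAY$ and $Z=|PY|^2-Q\ge0$. Let $f$, $S$ and $\eta=f/S$ be the density, upper tail and hazard of $Q$. Uniformly in $A$:*

*(a) $E(e^{Z/4}\mid Q=q)\le C$.*

*(b) $-\log S(q)=q/2+O\{\log(2+q)\}$, and $1/S(q)\le C(1+\sqrt q)e^{q/2}$.*

*(c) $\eta(q)\to1/2$ as $q\to\infty$, and $\sqrt q\,\eta(q)\le C(1+\sqrt q)$.*

*(d) If $K$ is Lipschitz with values in $[0,1]$, then $E\{K(Y)\mid Q=q\}$ is locally absolutely continuous in $q>0$, with derivative*

$$
(2q)^{-1}E\{PY\cdot\nabla K(Y)\mid Q=q\}+O(1/q).
$$

*The last constant does not depend on $K$.*

*Proof.* (a) If $r=1$, then $Z=0$. Otherwise diagonalize $A$ and write $Q=y_1^2+Q_0(y')$, where $y'$ collects the other $r-1$ coordinates in the range of $A$. Given $Q=q$, the density of $y'$ is proportional to $e^{-Z/2}(q-Q_0)^{-1/2}$ on $\{Q_0<q\}$.

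Condition also on the direction of $y'$, and put $u=Q_0/q$. Then $Z=bu$ for some $b\ge0$, and the conditional mean of $e^{Z/4}$ is $I(b/4)/I(b/2)$, where

$$
I(b)=\int_0^1e^{-bu}u^{(r-3)/2}(1-u)^{-1/2}\,du\asymp(1+b)^{-(r-1)/2}.
$$

This ratio is bounded.

(b) Use $\mathrm{pr}(\chi_1^2>q)\le S(q)\le\mathrm{pr}(\chi_d^2>q)$.

(c) Write $PY=\sqrt Q\,U$, so that $|U|^2=1+Z/Q$. In polar coordinates, $(Q,U)$ has density proportional to $q^{r/2-1}e^{-q|u|^2/2}$ with respect to $dq$ times a fixed measure on $\{u^TAu=1\}$. By (a), $(\log f)'(q)=-1/2+O(1/q)$. Hence

$$
1/\eta(q)=\int_0^\infty e^{-x/2}(1+x/q)^{O(1)}dx ,
$$

which gives the limit, and the bound for $q\ge1$. For $q\le1$, $S(q)$ is bounded below. Moreover $q^{1-r/2}f(q)$ is nonincreasing, so $qf(q)\le(r/2)\mathrm{pr}(Q\le q)\le C\sqrt q$.

(d) Differentiate in the same coordinates, noting that $(I-P)Y$ is independent of $(Q,U)$. Differentiating $K$ gives the first term. Differentiating the conditional density of $U$ gives $-\mathrm{cov}(K,Z\mid Q=q)/(2q)$, which is $O(1/q)$ by (a). ∎

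For the rest of this section, suppose that Assumptions 1–3 hold. Call a quantity *negligible* if it is $O(L^{-a})$ for every fixed $a$. By Assumption 2 we can choose $D$ and $\Delta$ with

$$
\log(JL)=o(D^2),\qquad D\sqrt L=o(\Delta),\qquad \Delta=o(L).
$$

Let $P_{\mathcal M}$ project onto the span of the rows of $\Omega$ indexed by $\mathcal M$, and define the seminorm

$$
\|y\|_*=\max_{|\mathcal M|\le d}|P_{\mathcal M}y|.
$$

A centred Gaussian vector $G$ with covariance at most $I$ satisfies

$$
\mathrm{pr}(\|G\|_*>x)\le CJ^d(1+x)^de^{-x^2/2}.\tag{S1}
$$

We have $Q_{s\gamma}\le\|Y_s\|_*^2$, and $Y_s\mid W\sim N\{\sqrt\rho W,(1-\rho)I\}$. Lemma 1(b), followed by completing the square in each subspace and summing over $\mathcal M$, gives

$$
1/p_{s\gamma}\le C(1+\|Y_s\|_*)e^{\|Y_s\|_*^2/2},\qquad
E(1/p_{s\gamma}\mid W)\le CJ^d(1+\|W\|_*)e^{\|W\|_*^2/2}.\tag{S2}
$$

We use $i$ and $j$ for pairs $(s,\gamma)$, and write $s(i)$ for the split of $i$. Let $A_i=A_\gamma(X_s)$, with $P_i$, $Z_i$ and $\eta_i$ as in Lemma 1. Put $\ell_i=-\log p_i$, which is standard exponential and independent of $X_s$. Its gradient in $Y_s$ is $\nabla\ell_i=2\eta_i(Q_i)A_iY_s$.

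Call $i=(s,\gamma)$ *good* if

$$
\|X_s\|_*\le D,\qquad\|(I-P_i)Y_s\|_*\le D,\qquad Z_i\le D^2 .
$$

By (S1) and Lemma 1(a), the conditional probability that $i$ is not good, given $\ell_i=\ell$, is negligible uniformly in $\ell$.

Note that $|(P_i-A_i)Y_s|^2\le Z_i$, that $|P_iY_s|^2=Q_i+Z_i$, and that $W=\sqrt{1-\rho}X_s+\sqrt\rho Y_s$. Together with Lemma 1(b), these show that a good index satisfies

$$
\|Y_s-W/\sqrt\rho\|_*+\|A_iY_s-W/\sqrt\rho\|_*=O(D),\qquad \|Y_s\|_*=\sqrt{2\ell_i}+O(D).\tag{S3}
$$

In particular, $\|W\|_*=\sqrt{2\rho\ell_i}+O(D)$. Thus all good indices have nearly the same testing vector in this seminorm, whatever the rule.

## S3 Proof of Theorem 2

The main step is the following identity. Its proof combines size-biasing by $1/p_i$ with Gaussian integration by parts. We move all testing vectors together and hold the training vectors fixed, so the rule is never differentiated.

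**Lemma 2.** *Under Assumptions 1–3, with $N=(1-F)1\{H>1\}$,*

$$
t\,\mathrm{pr}(H>1)-(1-\rho)\,t\,E(N)=1+o(1).
$$

*In particular, $1-o(1)\le t\,\mathrm{pr}(H>1)\le1/\rho+o(1)$.*

*Proof.* **Step 1: weights.** Let $k(h)=(1-1/h)_+$, with $k(0)=0$ and $k'(h)=h^{-2}1\{h>1\}$. Define the nonnegative weights

$$
a_{ij}=tv_iv_jk'(H),\qquad b_{is}=tv_i\{k(H)-k(H-z_s)\}1\{s\ne s(i)\},\qquad c_i=tv_i\{1-k(H)\}.
$$

On $\{H>1\}$,

$$
\sum_s(H-z_s)\{k(H)-k(H-z_s)\}=(m-1)(H-1)-\sum_s(H-z_s-1)_+=1-F.\tag{S4}
$$

This proves $0\le F\le1$. It also gives the totals

$$
\sum_{i,j}a_{ij}=t1\{H>1\},\qquad \sum_{i,s}b_{is}=tN,\qquad \sum_ic_i\le t .
$$

We also have

$$
\sum_ja_{ij}+\sum_sb_{is}+c_i\le5t\min(v_i,1),\qquad \sum_ib_{is}\le t\min(z_s,1).\tag{S5}
$$

The bounds on $a_{ij}$ and $c_i$ are immediate. For $b_{is}$, use

$$
k(H)-k(H-z)\le1\{H>1\}\frac{z}{H(H-z)} .
$$

This gives the second inequality. In the first, the splits with $z_s\le H/2$ contribute at most $2tv_i1\{H>1\}/H$. There is at most one other split, and it contributes at most $tv_i\{1-k(v_i)\}$.

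Finally, let $\zeta_i\ge0$ be defined symmetrically across splits. Since $\ell_i$ is standard exponential,

$$
E\sum_it\min(v_i,1)\zeta_i=\frac1g\sum_\gamma\int_0^\infty\min(1,mgte^{-\ell})\,E(\zeta_{1\gamma}\mid\ell_{1\gamma}=\ell)\,d\ell.\tag{S6}
$$

The same formula holds with $\min(v_i,1)$ replaced by $v_i$ and the minimum on the right replaced by one. With $\zeta_i=1$, (S6) is $O(L)$. By (S5), (S6) and the symmetry $a_{ij}=a_{ji}$, the following have negligible expected total:

- all weights whose index $i$ is not good;
- all $a_{ij}$ whose index $j$ is not good;
- all $b_{is}$ for which split $s$ contains no good index.

**Step 2: localization.** Put $\ell_*=\min\{\log(mt),L/\rho\}$ and $\ell_-=\ell_*-\Delta$.

Suppose that $i=(1,\gamma)$ is good and $\ell_i\le\ell_-$. By (S3),

$$
\|Y_1\|_*^2/2\le\log(mt)-\Delta/2,\qquad \|W\|_*^2/2\le L-\rho\Delta/2 .
$$

By (S2), both $z_1$ and $E(H-z_1\mid W,\xi_1)$ are then negligible. Hence

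$$
\sup_{\ell\le\ell_-}\mathrm{pr}(H>1\mid\ell_i=\ell)\quad\text{is negligible}.\tag{S7}
$$

The weights $a_{ij}$ and $b_{is}$ vanish unless $H>1$. By (S5) and (S6), those with $\ell_i\le\ell_-$ have negligible expected total.

Next consider $\ell_i>\ell_*+\Delta$. Indices with $\ell_i>\log(mt)+\Delta$ carry expected weight $O(e^{-\Delta})$, by (S5) and (S6). A good index with $\ell_i>L/\rho+\Delta$ forces $\|W\|_*^2\ge2L+\rho\Delta$. The total weight never exceeds $3t$, and $t$ times the probability of this event is negligible by (S1). Thus

$$
E\sum_i\Big(\sum_ja_{ij}+\sum_sb_{is}+c_i\Big)1\{\ell_i>\ell_*+\Delta\}\quad\text{is negligible}.\tag{S8}
$$

The contribution of the $c_i$ to (S8) equals $g^{-1}\sum_\gamma\int_{\ell_*+\Delta}^\infty E\{1-k(H)\mid\ell_{1\gamma}=\ell\}\,d\ell$. We can therefore choose $\ell_+\in[\ell_*+\Delta,\ell_*+\Delta+1]$ such that, for every $\gamma$,

$$
E\{k(H)\mid\ell_{1\gamma}=\ell_+\}=1-o(1).\tag{S9}
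$$

**Step 3: differentiation.** Fix $X_1=x$ and let $K(y)=E\{k(H)\mid X_1=x,Y_1=y\}$. Write this expectation as an integral over $X_2,\ldots,X_m$. With these vectors fixed, adding $\delta$ to $y$ adds $\delta$ to every $Y_s$ and $-\sqrt{1-\rho}\,\delta$ to every $\xi_s$. The conditional density of $X_s$ is proportional to $e^{-|\xi_s|^2/2}$.

By Lemma 1(b) and (c), $|\nabla\ell_j|\le C(1+\sqrt{\ell_j})$. Since $v_jk'(H)\le\min(1,1/v_j)$, the function $k(H)$ is Lipschitz in $\delta$, uniformly in the training vectors. Thus $K$ is Lipschitz, and almost everywhere

$$
\nabla K=E\Big\{k'(H)\sum_jv_j\nabla\ell_j+\sqrt{1-\rho}\sum_{s\ge2}k(H)\,\xi_s\ \Big|\ X_1,Y_1\Big\}.
$$

In the $s$th term of the last sum, we may replace $k(H)$ by $k(H)-k(H-z_s)$. This is because $\xi_s$ is centred and independent of $(X_1,Y_1,H-z_s)$. Also, $\sqrt{1-\rho}\,\xi_s=\sqrt\rho W-Y_s$.

For $i=(1,\gamma)$, integrate Lemma 1(d) between the values of $Q_i$ that correspond to $\ell_-$ and $\ell_+$. By Lemma 1(b), the error term integrates to $O(\Delta/L)=o(1)$. Substitute $dq=d\ell/\eta_i(q)$, average over $x$ and $\gamma$, and use exchangeability of the splits. By (S7) and (S9), we obtain

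$$
1+o(1)=E\sum_{i:\,\ell_-<\ell_i<\ell_+}\Big\{\sum_ja_{ij}\,V_i\cdot\nabla\ell_j+\sum_sb_{is}\,V_i\cdot(\sqrt\rho W-Y_s)\Big\},\tag{S10}
$$

where

$$
V_i=\frac{P_iY_{s(i)}}{2Q_i\,\eta_i(Q_i)}.
$$

**Step 4: evaluation.** Let $\Xi=1+\|W\|_*+\max_s\|\xi_s\|_*$. Every inner product in (S10) is $O(\Xi^2)$, and $tE(\Xi^2;\Xi>L)$ is negligible by (S1). We may therefore discard the weights listed at the end of Step 1.

For a remaining index $i$, we have $Q_i\asymp L$, so $|V_i|=O(L^{-1/2})$. The vector $V_i$ lies in the range of some $P_{\mathcal M}$, so $|V_i\cdot y|\le|V_i|\,\|y\|_*$ for all $y$. Moreover,

$$
V_i\cdot A_iY_{s(i)}=1/\{2\eta_i(Q_i)\}=1+o(1).
$$

Since $D=o(\sqrt L)$, (S3) gives, uniformly over the remaining terms,

$$
V_i\cdot W=\sqrt\rho+o(1),\qquad V_i\cdot Y_s=1+o(1),\qquad V_i\cdot A_jY_{s(j)}=1+o(1).
$$

It also gives $\ell_j\asymp L$, and hence $2\eta_j(Q_j)=1+o(1)$. The two inner products in (S10) are thus $1+o(1)$ and $-(1-\rho)+o(1)$. Restoring the negligible weights of Steps 1 and 2, we find

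$$
1+o(1)=\{1+o(1)\}\,t\,\mathrm{pr}(H>1)-\{1-\rho+o(1)\}\,tE(N).
$$

Because $0\le N\le1\{H>1\}$, both terms are bounded, and the lemma follows. ∎

Two more lemmas transfer this identity from $H$ to $T_{dc}$.

**Lemma 3.** *Under Assumptions 1–3, let $\omega(\epsilon)=\limsup_{\alpha\to0}t\,\mathrm{pr}(1<H\le1+\epsilon)$. Then $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.*

*Proof.* Fix $\epsilon\in(0,1)$. Put $u=1+\epsilon$ and

$$
N_u=1\{H>u\}\Big\{u-\sum_s(u-H+z_s)_+\Big\}.
$$

Replacing $t$ by $ut$ in (S4) and Lemma 2 shows that $N_u\ge0$ and

$$
ut\,\mathrm{pr}(H>u)-(1-\rho)tE(N_u)=1+o(1).
$$

Subtracting this from Lemma 2 gives

$$
t\,\mathrm{pr}(1<H\le u)=(1-\rho)\,tE(N-N_u)+O(\epsilon)+o(1).
$$

If $H>1+2\sqrt\epsilon$, then

$$
N-N_u\le\epsilon\,\#\{s:z_s>H-u\}\le\frac{\epsilon H}{H-u}\le3\sqrt\epsilon .
$$

Otherwise $N-N_u\le1\{H>1\}$. Therefore $\omega(\epsilon)\le(1-\rho)\,\omega(2\sqrt\epsilon)+C\sqrt\epsilon$. The function $\omega$ is bounded and monotone, so $\omega(0+)\le(1-\rho)\omega(0+)$ forces $\omega(0+)=0$. ∎

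**Lemma 4.** *Under Assumptions 1 and 3, for arbitrary $J$,*

$$
\mathrm{pr}(H>1,\ H-T_{dc}/t_\alpha>t^{-1/2})=o(\alpha).
$$

*Proof.* Let $\tau=mgt$ and $\Lambda=\log\tau$. Considering $Q_i\le4\Lambda$ and $Q_i>4\Lambda$ separately, Lemma 1(b) gives

$$
\min(1/p_i,\tau)\le C\sqrt\Lambda\,\exp\{(1-1/\Lambda)Q_i/2\}.
$$

Take $s(i)=1$, condition on $X_1$, and tilt the law by this exponential. The normalizing constant is at most $\Lambda^{d/2}$, and $Y_1$ becomes Gaussian with precision matrix at most $I$.

Observing $X_2=(1-\rho)X_1+\sqrt{\rho(1-\rho)}\,Y_1+\sqrt\rho\,\xi_2$ adds $(1-\rho)I$ to that precision. The difference $Y_2-Y_1$ is determined by $X_1$ and $X_2$. Given $(X_1,X_2)$, each of $Y_1$ and $Y_2$ is therefore Gaussian with covariance at least $I/2$.

A form $Q$ as in Lemma 1 satisfies $\mathrm{pr}(Q\le2q)\le2^{d/2}\mathrm{pr}(Q\le q)$, by scaling. Anderson's inequality now yields, for all $i$, $j$ and $x\in(0,1]$,

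$$
E\{\min(1/p_i,\tau);\ 1-p_j\le x\}\le CL^{(d+1)/2}x.\tag{S11}
$$

Put $\nu=\tau^{-1}\sum_j\min\{1/(1-p_j),mt^2\}$. We have $1/p-\pi\cot(\pi p)\le C/(1-p)$ on $(0,1)$. Thus $H-T_{dc}/t_\alpha\le C\nu$ outside an event of probability at most $g/t^2$.

Since $1\{H>1\}\le\sum_i\min(v_i,1)$, integrating (S11) gives $E(\nu;H>1)\le CL^{(d+3)/2}/t^2$. Markov's inequality completes the proof. ∎

By Lemmas 3 and 4, the rejection event is contained in $\{H>1\}$ and differs from it by an event of probability $o(\alpha)$. Lemma 2 says that

$$
t\,E\{\rho+(1-\rho)F;\ H>1\}=1+o(1).
$$

Since $0\le F\le1$ and $t\sim1/\alpha$, Theorem 2 follows. ∎

## S4 Proof of Theorem 3

As just shown, we may replace the two rejection events by $\{H>1\}$ and $\{H'>1\}$. We first note that, for each fixed $\delta>0$,

$$
\mathrm{pr}\{\mathrm{pr}(z_1>1/L\mid W)>\delta\}=o(\alpha).\tag{S12}
$$

Indeed, by (S2), $z_1>1/L$ requires $\|Y_1\|_*\ge\{1-o(1)\}\sqrt{2L}$. Also, $\|\xi_1\|_*\le D$ with probability tending to one. The event in (S12) therefore requires $\rho\|W\|_*^2\ge\{2-o(1)\}L$, which has probability at most $\alpha^{1/\rho-o(1)}$ by (S1).

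**(a)** By Theorem 2, it suffices to show that $E(F;H>1)=o(\alpha)$. Fix $\epsilon>0$ and let

$$
\mathcal P=\{H>1,\ \text{and some }s\text{ has }z_s>\epsilon\text{ and }H-z_s<1\}.
$$

Then $E(F;H>1)\le\mathrm{pr}(1<H\le1+\epsilon)+\mathrm{pr}(\mathcal P)$. By Lemma 3, we need only show that $\mathrm{pr}(\mathcal P)=o(\alpha)$.

Given $W$, the number of splits with $z_s>\epsilon$ is binomial, with some mean $\lambda(W)$. It is at most $1+1/\epsilon$ on $\mathcal P$, and any larger value implies $H>1$. Fix $B\ge\max(8,2+2/\epsilon)$.

If $\lambda(W)>B$, Chebyshev's inequality gives $\mathrm{pr}(\mathcal P\mid W)\le4/B$ and $\mathrm{pr}(H>1\mid W)\ge1/2$. Such $W$ contribute at most $C\alpha/B$ to $\mathrm{pr}(\mathcal P)$.

If $\lambda(W)\le B$ and $\mathrm{pr}(z_1>1/L\mid W)\le1/2$, then

$$
\mathrm{pr}(\mathcal P\mid W)\le B\,\mathrm{pr}(H-z_1<1\mid W)\le2B\,\mathrm{pr}(H<1+1/L\mid W).
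$$

Also $\mathrm{pr}(\mathcal P\mid W)\le\mathrm{pr}(H>1\mid W)$. At least one of the events $\{H>1\}$ and $\{H<1+1/L\}$ has conditional probability at least $1/2$. Hence

$$
\mathrm{pr}(\mathcal P\mid W)\le4B\,\mathrm{pr}(H>1,\ H'<1+1/L\mid W).
$$

The expectation of the right side is $o(\alpha)$, by $\mathrm{rep}\to1$ and Lemma 3. The remaining $W$ have probability $o(\alpha)$ by (S12). Letting $B\to\infty$ proves (a).

**(b)** Lemma 2 gives $E(N)=o(\alpha)$. On $\{H>1\}$,

$$
N=\sum_s\min(z_s,H-1)-(H-1).
$$

If every $z_s<H-1$, this equals one. Otherwise it is at least $\min(H-1,H-\max_sz_s)$. So, for fixed $\epsilon\in(0,1)$,

$$
\mathrm{pr}(H>1+\epsilon,\ \max_sz_s\le1)\le E(N)/\epsilon=o(\alpha).
$$

By Lemma 3, it remains to show that $E\{\theta(W)^2\}=o(\alpha)$, where $\theta(W)=\mathrm{pr}(\max_sz_s>1\mid W)$.

If $m\ge2$, take two disjoint groups of $\lfloor m/2\rfloor$ splits. Each contains a split with $z_s>1$ with conditional probability at least $\theta(W)/3$. Two such splits force $N=1$, so $E\{\theta(W)^2\}\le9E(N)$. If $m=1$, then (S12) gives $E\{\theta(W)^2\}\le C\delta\alpha+o(\alpha)$ for every $\delta>0$.

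**(c)** First let $m\le\alpha^{-c}$ with $\rho(1+c)<1$. If $i=(1,\gamma)$ is good and $\ell_i<\ell_+$, then (S2) and (S3) give

$$
E(H-z_1\mid W,\xi_1)\le\alpha^{1-\rho(1+c)-o(1)}.
$$

Since $k$ is 1-Lipschitz, $\sum_sb_{is}\le tv_i(H-z_1)$. By the untruncated form of (S6), the good indices with $\ell_i<\ell_+$ contribute $o(1)$ to $tE(N)$. The other indices contribute a negligible amount, by Steps 1 and 2 of Lemma 2. Hence $\mathrm{size}/\alpha\to1$, and (b) applies.

Now let $m\ge\alpha^{-c}$ with $\rho(1+c)>1$, so that $\ell_*=L/\rho$ for small $\alpha$. Put

$$
\tilde H=\sum_iv_i1\{\ell_i\le\ell_*+\Delta\},\qquad \mu=E(\tilde H\mid W).
$$

Fix $\epsilon\in(0,1)$. The terms $c_i$ in (S8) show that $E\{(H-\tilde H)/H;H>1\}=o(\alpha)$. Hence

$$
\mathrm{pr}(H>1+3\epsilon,\ \tilde H\le1+2\epsilon)=o(\alpha).
$$

Each split contributes at most $\beta=e^{\ell_*+\Delta}/(mt)$ to $\tilde H$, and $\beta$ is negligible. Thus $\mathrm{var}(\tilde H\mid W)\le\beta\mu$, while $E\mu=(\ell_*+\Delta)/t$. Chebyshev's inequality gives

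$$
\mathrm{pr}(\tilde H>1+2\epsilon,\ \mu\le1+\epsilon)\le\beta E(\mu)/\epsilon^2=o(\alpha).
$$

When $\mu>1+\epsilon$, it also gives $\mathrm{pr}(H'\le1\mid W)\le2\beta/\epsilon^2$. Together these bounds show that

$$
\mathrm{pr}(H>1\ge H')\le\mathrm{pr}(1<H\le1+3\epsilon)+o(\alpha).
$$

By Lemma 3, $\mathrm{rep}\to1$, and (a) applies. ∎

## S5 Proof of Theorem 4

Here $j$ denotes a variant. Put $b=\sqrt{2L}$, and define $b_0$ and $y_0$ by

$$
2J\bar\Phi(b_0)=L^2,\qquad 2\bar\Phi(y_0)=L/t.
$$

Both equal $b+O(\log L/\sqrt L)$.

Let $z_s^+$ equal $z_s$ if the selected variant has $|X_{sj}|>b_0$ and $X_{sj}Y_{sj}>0$, and zero otherwise. Define $z_s^-$ in the same way with $X_{sj}Y_{sj}<0$, and put $H^\pm=\sum_sz_s^\pm$. Outside an event of probability at most $2me^{-L^2}$, we have $H=H^++H^-$ in both analyses.

**Step 1: opposite signs.** Suppose that $|X_{sj}|>b_0$ and $X_{sj}Y_{sj}<0$. Then $|\xi_{sj}|=(|X_{sj}|+|Y_{sj}|)/\sqrt2$, and we claim that

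$$
\min\big[\,1/\{2\bar\Phi(|Y_{sj}|)\},\ 2mt\,\big]\le Ce^{0.4\xi_{sj}^2}.\tag{S13}
$$

If $|Y_{sj}|\le1.5b_0$, this follows from $0.4\xi_{sj}^2\ge(5/9)Y_{sj}^2$. Otherwise it follows from $0.4\xi_{sj}^2\ge1.25b_0^2\ge\log(2mt)$.

Let $\psi(W_j)$ be the conditional mean, given $W_j$, of the left side of (S13) times $1\{|X_{sj}|>b_0,\ X_{sj}Y_{sj}<0\}$. Then $\psi\le C$. The sum $G=\sum_j\psi(W_j)$ has independent terms and $EG\le CL^3$, so $EG^2\le CL^6$.

With $\tilde z_s=\min(z_s^-,2)$, we have $mE(\tilde z_s\mid W)\le G/t$. Summing over the $2m$ splits of both analyses,

$$
E\sum_{s\ne s'}\tilde z_s\tilde z_{s'}\le CL^6/t^2 .\tag{S14}
$$

The double sum is at least $(\sum_s\tilde z_s-\max_s\tilde z_s)^2$. Outside an event of probability $o(\alpha)$, all the $z_s^-$ other than the largest therefore sum to at most $1/L$. In particular, at most one analysis has $H^->1/L$.

The testing score of the selected variant is standard normal and independent of $X_s$. Hence $\mathrm{pr}(z_s^->u)\sim1/(2mtu)$. Bonferroni's inequalities and (S14) give, for fixed $0<u<2$,

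$$
\mathrm{pr}(H^->u)\sim\alpha/(2u).\tag{S15}
$$

**Step 2: equal signs.** In this case $|W_j|=(|X_{sj}|+|Y_{sj}|)/\sqrt2$. Put $w_0=(b_0+y_0)/\sqrt2$ and $\mathcal B=\{\max_j|W_j|>w_0\}$. A variant with $|W_j|\le w_0$ contributes to $z_s^+$ only when $|Y_{sj}|\le y_0$. All such variants together contribute at most $1/L$ to $H^+$.

Since $w_0^2/2=2L+O(\log L)$, we have $2J\bar\Phi(w_0)\le\alpha L^C$. The probability that two of the $|W_j|$ exceed $w_0$, or that one exceeds $2\sqrt L+1$, is therefore $o(\alpha)$. By the Cauchy–Schwarz inequality,

$$
\mathrm{pr}(\mathcal B,\ H^->1/L)\le(L/t)\,E(G;\mathcal B)=o(\alpha).\tag{S16}
$$

By symmetry, it remains to study the contribution $H_j$ of variant $j$ to $H^+$, given $W_j=w\in(w_0,2\sqrt L+1]$. Let $M_s=\max_{j'\ne j}|X_{sj'}|$. Writing $y=\sqrt2w-x$,

$$
E(H_j\mid W_j=w)=\frac{\sqrt2}{t\,\phi(w)}\int_{b_0}^{\sqrt2w}\phi(x)\,\mathrm{pr}(M_1<x)\,\frac{\phi(y)}{2\bar\Phi(y)}\,dx .
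$$

The function $2J\phi(x)\mathrm{pr}(M_1<x)$ is the density of $\max_j|X_{1j}|$. It puts mass $1-o(1)$ on $(b_0,b+1)$, where $\phi(y)/\bar\Phi(y)\sim b$. This ratio is $O(b)$ on the rest of the range. Since $w\sim\sqrt2b$, we obtain, uniformly in $w$,

$$
E(H_j\mid W_j=w)\sim\frac1{4Jt\,\bar\Phi(w)}.\tag{S17}
$$

We next bound the variance. Each summand of $H_j$ is at most $\alpha^{c-o(1)}$, because $Y_{sj}\le\sqrt2w-b_0\le b+O(1)$. Given also $M_1,\ldots,M_m$, the summands are independent, with means

$$
m^{-1}\int1\{M_s<x\}\,\nu_w(dx).
$$

Here $\nu_w$ is a measure on $[b_0,\infty)$ of total mass at most $\alpha^{-o(1)}$.

The coordinates are independent, and $X_{11}$ and $X_{21}$ have correlation $1/2$. So, for $x,x'\ge b_0$,

$$
|\mathrm{cov}(1\{M_1<x\},1\{M_2<x'\})|\le4J\{\bar\Phi(2b_0/\sqrt3)+\bar\Phi(b_0)^2\}\le\alpha^{1/3-o(1)}.
$$

It follows that $\mathrm{var}(H_j\mid W_j=w)\le\alpha^{\min(c,1/3)-o(1)}$. Apply Chebyshev's inequality, integrate over $w$ and sum over $j$. Since $2J\bar\Phi(w_0)\le\alpha L^C$, the probability that some $j$ has $|W_j|$ in this range and $H_j$ more than $1/L$ from its conditional mean is $o(\alpha)$.

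**Step 3: conclusion.** Let $H_W=1/\{4Jt\,\bar\Phi(\max_j|W_j|)\}$, so that $\mathrm{pr}(H_W>u)\sim\alpha/(2u)$ for fixed $u>0$. Outside $\mathcal B$ we have $H_W=o(1)$, because

$$
e^{-w_0^2/2}\ge e^{-(b_0^2+y_0^2)/2}\ge L^3/(Jt).
$$

By Step 1, (S16) and (S17), the following hold apart from an event of probability $o(\alpha)$.

- On $\mathcal B$, both $H$ and $H'$ equal $\{1+o(1)\}H_W+o(1)$.
- Outside $\mathcal B$, each analysis has $H=H^-+o(1)$, and at least one of $H$ and $H'$ is $o(1)$.

With (S15) and (S16), this gives

$$
\mathrm{pr}(H>u)\sim\alpha/u\quad(0<u<2),\qquad \mathrm{pr}(H>1,H'>1)\sim\alpha/2 .
$$

The first relation implies $\mathrm{pr}(1<H\le1+t^{-1/2})=o(\alpha)$. Lemma 4 holds for arbitrary $J$, so the rejection event differs from $\{H>1\}$ by an event of probability $o(\alpha)$. Hence $\mathrm{size}/\alpha\to1$ and $\mathrm{rep}\to1/2$. ∎
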